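# Worst-case Omega ratio under serial correlation: a sharp long-memory test with its application in dynamic portfolio selection

Claude

*Autonomous unpublished manuscript*

**Keywords:** distributional robustness; long memory; martingale inequality; Omega ratio; portfolio selection

**Abstract**

If only the mean and covariance of returns are known, the worst-case Omega ratio of a fixed portfolio is a function of its Sharpe ratio. We consider an investor who has the same information but trades over $T$ serially correlated periods, without frictions or position limits. Let $V_T$ be the supremum over strategies of the worst-case Omega ratio of the cumulative gain. For weakly stationary excess returns with mean zero and autocorrelations $\rho_k$, put $A(n)=|\rho_1|+\dots+|\rho_n|$. We prove that $V_T\to\infty$ whenever $\sum_i A(2^i)^2/i^2=\infty$, and that this test is exact as a condition on the growth of $A$. If $A$ is bounded, then $V_T$ is bounded precisely when the spectral density has no zero. For the autocorrelations of fractional Gaussian noise with Hurst index $H$, the order of $V_T$ is $T^{|2H-1|}$. Nonlinear trading is essential: $V_T$ can grow polynomially while no affine strategy guarantees more than $1+\varepsilon$. With a nonzero mean and a spectral density bounded away from zero, the order is $T$.

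## 1. Introduction

The Omega ratio of Shadwick and Keating [23] compares the expected gain of an investment with its expected loss. At the risk-free threshold it is the gain–loss ratio of Bernardo and Ledoit [4], who showed that bounding it amounts to bounding the ratio of the largest to the smallest value of a pricing kernel. The best attainable Omega ratio therefore measures how close a market is to arbitrage. In many fully specified models it is infinite [5], so it is natural to ask what can be guaranteed from partial information.

Li and Xie [14] answered this question for one period. Using the projection property of mean-covariance sets (see [18]), they showed that a portfolio with Sharpe ratio $S\geqslant0$ has worst-case Omega ratio
$$\big(S+\sqrt{1+S^2}\big)^2. \tag{1}$$
Their experiments involve ARMA returns and daily rebalancing, which a one-period theory does not cover. This suggests the following question. What Omega ratio can a dynamic strategy guarantee when only the mean and the autocovariances are known? The critical case is a zero mean excess return. There (1) equals one, and any improvement must come from serial correlation.

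This is a distribution-free form of a question that goes back to Mandelbrot [16]: how much memory can returns have in a nearly efficient market? Arbitrage is known to exist for fractional Brownian motion [7, 20] and for its binary approximations [24]. Optimal trading has been studied for Gaussian models with memory [11, 12, 19], and trend-following rules have been evaluated for ARFIMA returns [22]. These results fix the model or the trading rule. Recent multi-period robust work includes mean-expectile selection over Wasserstein balls [25] and the optimality of affine policies in linear-quadratic control with correlated noise [17]. The closest distribution-free result that we know is the identity expressing the gain of a trend follower as the squared total return minus the sum of squared returns (see [8]). It bounds the Omega ratio below by the variance ratio of [15], and thus sees only a signed sum of autocorrelations.

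In this paper we show that sufficiently large *absolute* autocorrelations can always be exploited. For weakly stationary excess returns with mean zero and unconstrained frictionless trading, the guaranteed Omega ratio tends to infinity with the horizon if
$$\sum_{i\geqslant1}\frac{A(2^i)^2}{i^2}=\infty,\qquad A(n):=\sum_{k=1}^n|\rho_k|. \tag{2}$$
Every growth rate of $A$ that makes the series converge is compatible with a bounded guarantee. Hence the classical long-memory condition $\sum|\rho_k|=\infty$ is not sufficient, while $A(n)\geqslant c\sqrt{\log n}$ is. We also settle the short-memory case and find the exact order of growth for fractional models. When $A$ is unbounded and (2) fails, the answer can depend on the signs of the $\rho_k$, and we do not give a criterion for each individual sequence.

The main new tool is a maximal inequality for moving sums of martingale differences. It refines the $\ell^\infty$ form of Nemirovski's inequality [10] when the coefficients decay with the lag. We convert it into a trading strategy by Burkholder's method, in the form given by Beiglböck and Nutz [2]. Sharpness comes from a market in which the sign of each return determines the waiting time until the next nonzero return.

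Section 2 treats one asset. Section 3 extends the long-memory test to portfolios, characterizes boundedness under short memory, and computes the exact value of affine strategies. Section 4 gives examples.

Throughout, $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell^1$ norm and $\mathbf 1$ for the vector of ones. The set of distributions with mean $\boldsymbol\mu$ and covariance $\Sigma$ is $\mathcal S(\boldsymbol\mu,\Sigma)$. The positive constants $c,C$ may change from line to line and never depend on $T$. The notation $a\asymp b$ means $cb\leqslant a\leqslant Cb$.

## 2. Worst-case Omega ratio of dynamic strategies

In this section there is one risky asset, with excess returns $X_1,\dots,X_T$.

**Definition 2.1.** *A strategy is a sequence $\mathbf w=(w_1,\dots,w_T)$ in which $w_t$ is a Borel function of $(x_1,\dots,x_{t-1})$ with at most linear growth. Its gain, and its Omega ratio under a distribution $F$ with finite second moments, are*
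$$G_{\mathbf w}(x)=\sum_{t=1}^Tw_t(x_1,\dots,x_{t-1})\,x_t,\qquad \Omega^F(\mathbf w)=\frac{\mathbb E^F[(G_{\mathbf w})_+]}{\mathbb E^F[(G_{\mathbf w})_-]},$$
*where $0/0=1$ and $a/0=\infty$ for $a>0$. The guaranteed Omega ratio is*
$$V(\boldsymbol\mu,\Sigma)=\sup_{\mathbf w}\ \inf_{F\in\mathcal S(\boldsymbol\mu,\Sigma)}\Omega^F(\mathbf w).$$

We abbreviate $V(\Sigma)=V(\mathbf 0,\Sigma)$. The zero strategy gives $V\geqslant1$. Rescaling the returns does not change $V$, so we work with unit variances. For an autocorrelation function $\rho$, put $V_T(\rho)=V\big((\rho_{t-s})_{s,t\leqslant T}\big)$. This is nondecreasing in $T$, since the investor may stop trading. Stationarity is imposed only on the first two moments.

A *martingale measure* is a finite positive measure $Q$ on $\mathbb R^T$ with finite second moments such that $\int G_{\mathbf w}\,\mathrm dQ=0$ for every strategy. Laws of square-integrable martingale difference sequences are examples. So are their countable positive combinations with finite mass and finite second moments.

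All our bounds use the following lemma. Part (ii) is the elementary half of the duality in [4].

**Lemma 2.2.**

*(i) Suppose that $G_{\mathbf w}\geqslant U-L$ with $U,L\geqslant0$. If $\mathbb E^F[U]=u>0$ and $\mathbb E^F[L]=\ell$ for all $F\in\mathcal S(\boldsymbol\mu,\Sigma)$, then $V(\boldsymbol\mu,\Sigma)\geqslant u/\ell$.*

*(ii) Let $Q\neq0$ be a martingale measure and $P$ a measure with $Q\leqslant P\leqslant\lambda Q$. If $P\in\mathcal S(\boldsymbol\mu,\Sigma)$, then $V(\boldsymbol\mu,\Sigma)\leqslant\lambda$. If instead $\int xx^\top\mathrm dP=\Sigma$, with $P$ of arbitrary mass and mean, then $V(\Sigma)\leqslant\lambda$.*

*Proof.* Write $G=G_{\mathbf w}$. In (i) we may assume $u>\ell$. Since $G_-\leqslant L$, we have $\Omega^F=1+\mathbb E^F[G]/\mathbb E^F[G_-]\geqslant u/\ell$.

In (ii), every strategy satisfies
$$\int G_+\,\mathrm dP\leqslant\lambda\int G_+\,\mathrm dQ=\lambda\int G_-\,\mathrm dQ\leqslant\lambda\int G_-\,\mathrm dP. \tag{3}$$
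This proves the first assertion. For the second, let $p$ be the mass of $P$. Replace each of $P$ and $Q$ by the sum of its images under $x\mapsto\pm\sqrt p\,x$, divided by $2p$. The inequalities and the martingale property are preserved, and the new $P$ belongs to $\mathcal S(\mathbf 0,\Sigma)$. □

### 2.1. Long memory

Put $n_j=2^{2^j}$ and divide the lags into the blocks $I_0=\{1,2\}$ and $I_j=\{k:n_{j-1}<k\leqslant n_j\}$, $j\geqslant1$. For a $T\times T$ correlation matrix $R$, define
$$m_j(R)=\frac1T\sum_{s,t:\ t-s\in I_j}|R_{ts}|,\qquad \Lambda(R)=\Big(\sum_{j\geqslant0}2^{-j}m_j(R)^2\Big)^{1/2}.$$
The following theorem is our main result.

**Theorem 2.3.** *There is an absolute constant $c_*>0$ with the following properties.*

*(i) For every $T\geqslant2$ and every $T\times T$ correlation matrix $R$,*
$$V(R)\geqslant c_*\Lambda(R)\geqslant\frac{c_*}{2T\sqrt{\log_2T}}\sum_{s<t}|R_{ts}|. \tag{4}$$

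*(ii) For every autocorrelation function $\rho$,*
$$\lim_{T\to\infty}V_T(\rho)\geqslant\frac{c_*}5\Big(\sum_{i\geqslant1}\frac{A(2^i)^2}{i^2}\Big)^{1/2}.$$
*In particular, (2) implies $V_T(\rho)\to\infty$.*

The proof needs two lemmas. The first is the maximal inequality.

**Lemma 2.4.** *Let $\alpha_j\geqslant0$ satisfy $\sum_j2^j\alpha_j^2\leqslant1$. Let $a_{ts}$, $1\leqslant s<t\leqslant T$, be real numbers with $|a_{ts}|\leqslant\alpha_j$ whenever $t-s\in I_j$. Then every square-integrable martingale difference sequence $\xi$ satisfies*
$$\mathbb E\Big[\max_{t\leqslant T}\Big|\sum_{s<t}a_{ts}\xi_s\Big|^2\Big]\leqslant C\,\mathbb E\|\xi\|^2,$$
*where $C$ is an absolute constant.*

*Proof.* Let $(\mathcal F_s)$ be the filtration, and put
$$v_s=\xi_s^2+\mathbb E[\xi_s^2\mid\mathcal F_{s-1}],\qquad W_r=\sum_{s\leqslant r}v_s.$$
As in [3], the inequality $e^{y-y^2/2}\leqslant1+y+y^2/2$ shows that
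$$\exp\sum_{s\leqslant r}\big(h_s\xi_s-h_s^2v_s/2\big),\qquad 0\leqslant r\leqslant T, \tag{5}$$
is a supermartingale for every bounded predictable sequence $h$. We proceed in two steps.

*Step 1: the part where $W\leqslant1$.* We claim that
$$Z:=\max\Big\{\Big|\sum_{s\leqslant r}a_{ts}\xi_s\Big|:0\leqslant r<t\leqslant T,\ W_r\leqslant1\Big\}\quad\text{satisfies}\quad\mathbb E[Z^4]\leqslant C. \tag{6}$$

Fix $j$ with $\alpha_j>0$, and define the stopping times $\tau_p=\inf\{s:W_s>p/n_j\}$ for $0\leqslant p<n_j$. Given $p$, an integer $1\leqslant\ell\leqslant n_j$ and a sign, put
$$h_s=\pm\alpha_j^{-2}a_{\tau_p+\ell,s}\quad\text{if }\tau_p<s,\ \ \tau_p+\ell\leqslant T\ \text{ and }\ \tau_p+\ell-s\in I_j,$$
and $h_s=0$ otherwise. These $2n_j^2$ sequences are predictable. Let $\zeta_j\geqslant0$ be the largest value of the exponent in (5), over these sequences and all $r$. The maximal inequality for nonnegative supermartingales gives $\mathbb P(\zeta_j>u)\leqslant2n_j^2e^{-u}$. Hence $\|\zeta_j\|_{L^4}\leqslant C2^j$.

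Now take $r<t$ with $W_r\leqslant1$. The set $J_j=\{1\leqslant s\leqslant r:t-s\in I_j\}$ is an interval of at most $n_j$ integers. On a subinterval containing no $\tau_p$ we have $\sum v_s\leqslant1/n_j$, and therefore $\sum|\xi_s|\leqslant1$ by the Cauchy–Schwarz inequality.

If $J_j$ contains some $\tau_p$, split it at the earliest one. The terms before $\tau_p$ contribute at most $\alpha_j$ to $|\sum_{s\in J_j}a_{ts}\xi_s|$, and so does the term at $\tau_p$. The terms after $\tau_p$ are controlled by $\zeta_j$, with $\ell=t-\tau_p$. In both cases,
$$\Big|\sum_{s\in J_j}a_{ts}\xi_s\Big|\leqslant2\alpha_j+\alpha_j^2\zeta_j+\frac12\sum_{s\in J_j}v_s.$$
The sets $J_j$ are disjoint, and $\sum_j\alpha_j\leqslant\sqrt2$. Summing over $j$ gives
$$Z\leqslant2\sqrt2+\frac12+\sum_j\alpha_j^2\zeta_j.$$
Minkowski's inequality now proves (6).

*Step 2: all values of $W$.* We use a stopping argument in the spirit of [6]. For $k\in\mathbb Z$, let $\sigma_k=\inf\{s:W_s>4^k\}$ and $E_k=\{W_T>4^k\}$. Let $Z_k$ be the variable in (6) formed from the martingale differences $2^{-k-1}\xi_s1_{\{s>\sigma_k\}}$. Applying Step 1 conditionally on each event $\{\sigma_k=p\}$, we find that $Y_k=(1+Z_k)1_{E_k}$ satisfies
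$$\mathbb E[Y_k^4]\leqslant C\,\mathbb P(E_k).$$

Every $s$ with $\xi_s\ne0$ lies in one of the intervals $\{s:4^k<W_s\leqslant4^{k+1}\}$. If this interval is nonempty, it begins at $\sigma_k$ and $|\xi_{\sigma_k}|\leqslant2^{k+1}$. Since $|a_{ts}|\leqslant1$, its contribution to $|\sum_{s<t}a_{ts}\xi_s|$ is at most $2^{k+1}Y_k$. Denote the maximum of the latter sum over $t$ by $M$. Hölder's inequality gives
$$M\leqslant2\sum_k2^kY_k\leqslant2\Big(\sum_k4^kY_k^4\Big)^{1/4}\Big(\sum_k2^{2k/3}1_{E_k}\Big)^{3/4}\leqslant C\Big(\sum_k4^kY_k^4\Big)^{1/4}W_T^{1/4}.$$
Finally, $\sum_k4^k\mathbb P(E_k)\leqslant\frac43\mathbb E[W_T]$. The Cauchy–Schwarz inequality thus yields $\mathbb E[M^2]\leqslant C\,\mathbb E[W_T]=2C\,\mathbb E\|\xi\|^2$. □

The second lemma is a version of the pathwise principle in [2]. We include a proof because we need Borel measurability and linear growth.

**Lemma 2.5.** *Let $\Phi:\mathbb R^T\to\mathbb R$ be continuous, with $\Phi(x)\geqslant-K\|x\|^2$. Suppose that $\mathbb E[\Phi(\xi)]\leqslant0$ for every martingale difference sequence $\xi$ taking finitely many values. Then some strategy satisfies $G_{\mathbf w}\geqslant\Phi$ on $\mathbb R^T$.*

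*Proof.* Put $u_T=\Phi$ and, for $x\in\mathbb R^{t-1}$,
$$u_{t-1}(x)=\sup_{y,z>0}\frac{z\,u_t(x,y)+y\,u_t(x,-z)}{y+z}. \tag{7}$$
By backward induction each $u_t$ is lower semicontinuous. Letting $y=z\downarrow0$ gives $u_{t-1}(x)\geqslant u_t(x,0)$, so $u_t\geqslant-K\|\cdot\|^2$ for all $t$. The number $u_0$ is the supremum of $\mathbb E[\Phi(\xi)]$ over martingale differences on binary trees, so $u_0\leqslant0$. Taking $y=z$ in (7) gives
$$u_t(x,y)\leqslant2u_{t-1}(x)+K(\|x\|^2+y^2),\qquad y\in\mathbb R.$$
By forward induction, $|u_t|\leqslant K_t\|\cdot\|^2$ for finite constants $K_t$.

Define $w_t(x)=\sup_{y>0}\,[u_t(x,y)-u_{t-1}(x)]/y$. By (7), $w_t(x)\leqslant[u_{t-1}(x)-u_t(x,-z)]/z$ for all $z>0$. Hence
$$u_t(x,y)\leqslant u_{t-1}(x)+w_t(x)y,\qquad y\in\mathbb R. \tag{8}$$
The choices $y=\pm(1+\|x\|)$ show that $w_t$ has linear growth. Moreover, $w_t(x)>a$ holds exactly when $\sup_{y>0}[u_t(x,y)-ay]>u_{t-1}(x)$. Both sides are lower semicontinuous, so $w_t$ is Borel. Summing (8) over $t$ gives $G_{\mathbf w}\geqslant\Phi-u_0\geqslant\Phi$. □

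*Proof of Theorem 2.3.* (i) Write $m_j=m_j(R)$ and assume $\Lambda=\Lambda(R)>0$. Set $\alpha_j=2^{-j}m_j/\Lambda$, so that $\sum_j2^j\alpha_j^2=1$. Define
$$a_{ts}=\alpha_j\operatorname{sgn}(R_{ts})\quad(t-s\in I_j),\qquad q(x)=\sum_{s<t}a_{ts}x_sx_t.$$
Then $\mathbb E^F[q]=T\sum_j\alpha_jm_j=T\Lambda$ for every $F\in\mathcal S(\mathbf 0,R)$.

If $\xi$ is a martingale difference sequence, then $q(\xi)$ is the terminal value of a martingale with increments $\xi_t\sum_{s<t}a_{ts}\xi_s$. Davis's inequality [9] bounds the $L^1$ norm of a martingale started at zero by an absolute constant times the $L^1$ norm of its square function. Together with Lemma 2.4, it gives
$$\mathbb E|q(\xi)|\leqslant C\,\mathbb E\Big[\|\xi\|\max_t\Big|\sum_{s<t}a_{ts}\xi_s\Big|\Big]\leqslant C_*\mathbb E\|\xi\|^2$$
for an absolute constant $C_*$. By Lemma 2.5, there is a strategy such that
$$G_{\mathbf w}(x)\geqslant q(x)_+-C_*\|x\|^2\qquad\text{for all }x\in\mathbb R^T.$$
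Under every $F\in\mathcal S(\mathbf 0,R)$, its expected loss is at most $C_*T$ and its mean is at least $T\Lambda-C_*T$. If $\Lambda>C_*$, it follows that $\Omega^F(\mathbf w)\geqslant\Lambda/C_*$. Otherwise $V(R)\geqslant1\geqslant\Lambda/C_*$. This proves the first inequality in (4), with $c_*=1/C_*$.

The sum of $2^j$ over the blocks that meet $\{1,\dots,T-1\}$ is at most $4\log_2T$. The second inequality in (4) follows by Cauchy–Schwarz.

(ii) As $T\to\infty$, the numbers $m_j=\sum_{k\in I_j}(1-k/T)_+|\rho_k|$ increase to $\bar m_j=\sum_{k\in I_j}|\rho_k|$. We have
$$2^{-j/2}A(n_j)=\sum_{l\leqslant j}2^{-(j-l)/2}\,2^{-l/2}\bar m_l.$$
Grouping the indices $2^{j-1}<i\leqslant2^j$ and applying Young's convolution inequality, we obtain
$$\sum_{i\geqslant1}\frac{A(2^i)^2}{i^2}\leqslant2\sum_j2^{-j}A(n_j)^2\leqslant\frac{2}{(1-2^{-1/2})^2}\sum_j2^{-j}\bar m_j^2\leqslant25\sum_j2^{-j}\bar m_j^2. \tag{9}$$
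The claim follows from (i) and monotone convergence. □

**Remark 1.** Theorem 2.3 also restricts the autocorrelations of any single market. Suppose that $F\in\mathcal S(\mathbf 0,R)$ has a pricing kernel whose largest and smallest values have ratio at most $\lambda$. Then Lemma 2.2(ii) and (4) give $T^{-1}\sum_{s<t}|R_{ts}|\leqslant C\lambda\sqrt{\log T}$.

**Remark 2.** The link (1) between the two performance measures does not survive dynamic trading. Let $\mathbf X$ have a distribution in $\mathcal S(\mathbf 0,R)$. Replace it by $\mathbf X/\sqrt p$ with probability $p$, and by $\mathbf 0$ otherwise. The moments are unchanged, and now $(\mathbb E[G_{\mathbf w}])^2\leqslant p\,\mathbb E[G_{\mathbf w}^2]$. Letting $p\downarrow0$ shows that no strategy has a positive worst-case Sharpe ratio, although the worst-case Omega ratio can be arbitrarily large.

### 2.2. Sharpness of the test

We now show that (2) is the exact growth condition.

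**Theorem 2.6.** *Let $a:\mathbb N\to(0,\infty)$ be nondecreasing. The following statements are equivalent.*

*(i) $V_T(\rho)\to\infty$ for every autocorrelation function $\rho$ with $\liminf_nA(n)/a(n)>0$.*

*(ii) $\sum_{i\geqslant1}a(2^i)^2/i^2=\infty$.*

The examples are supplied by the following lemma.

**Lemma 2.7.** *Let $0<\varepsilon<1$, and let $b_i\geqslant0$ satisfy $\sum_{i\geqslant1}b_i^2=1$. Define an even sequence by $\rho_0=1$, $\rho_1=0$ and*
$$\rho_k=\pm\,\varepsilon\,b_i\,2^{-i-1},\qquad2^i\leqslant k<2^{i+1},\quad i\geqslant1,$$
*with the plus sign on the first half of each range and the minus sign on the second. Then $\rho$ is an autocorrelation function, and $V_T(\rho)\leqslant(1+\varepsilon)/(1-\varepsilon)$ for all $T$.*

*Proof.* Fix $T$ and choose $n\geqslant1$ with $2^n\geqslant T$. Replace $b_n$ by $(\sum_{i\geqslant n}b_i^2)^{1/2}$ and discard the later terms. This leaves $\rho_k$ unchanged for $k<T$.

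Let $\eta_n,\dots,\eta_1,\eta_*$ be independent symmetric signs. Define random dates by $t_n=0$,
$$t_{i-1}=\begin{cases}t_i+2^{i-1},&\eta_i=1,\\ t_i+2^i,&\eta_i=-1,\end{cases}\qquad i=n,\dots,1,$$
and $t_*=t_0+1$. Put $\xi_{t_i}=b_i\eta_i$ for $1\leqslant i\leqslant n$, put $\xi_{t_*}=\eta_*$, and put $\xi_t=0$ at all other integers. Consider the filtration that reveals each sign at its date. Every date is known in advance, so $\xi$ is a martingale difference sequence.

By induction on $i\geqslant1$, the lag $t_*-t_i$ is uniform on $\{2^i,\dots,2^{i+1}-1\}$, and it lies in the first half exactly when $\eta_i=1$. We claim that
$$\mathbb E\Big[(1+\varepsilon\eta_*)\sum_{u\in\mathbb Z}\xi_u\xi_{u+k}\Big]=2\rho_k,\qquad0\leqslant k<T. \tag{10}$$
For $k=0$ the sum is identically 2. For $k\geqslant1$ it has mean zero, and the products not involving the date $t_*$ are independent of $\eta_*$. The left side of (10) is therefore $\varepsilon\sum_ib_i\,\mathbb E[\eta_i1_{\{t_*-t_i=k\}}]=2\rho_k$.

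Let $Q$ be half the sum of the laws of $(\xi_{u+1},\dots,\xi_{u+T})$ over $-T\leqslant u<2^{n+1}$. Define $P$ in the same way after weighting the underlying probability by $1+\varepsilon\eta_*$. Then $Q$ is a martingale measure and $(1-\varepsilon)Q\leqslant P\leqslant(1+\varepsilon)Q$. Since $\xi$ vanishes outside $[0,2^{n+1})$, (10) gives $\int x_sx_t\,\mathrm dP=\rho_{t-s}$. Thus $\rho$ is positive semidefinite, and Lemma 2.2(ii) gives the bound. □

*Proof of Theorem 2.6.* Theorem 2.3 shows that (ii) implies (i). Suppose that (ii) fails, and put $b_i=c\sum_{j\geqslant i}a(2^j)/j^2$. By the dual form of Hardy's inequality, $\sum b_i^2<\infty$. Choose $c$ so that this sum is 1. For $l\geqslant1$,
$$\sum_{i\leqslant l}b_i\geqslant c\,l\,a(2^{l+2})\sum_{j\geqslant l+2}j^{-2}\geqslant\frac c3\,a(2^{l+2}).$$
For $2^{l+1}\leqslant n<2^{l+2}$, the sequence in Lemma 2.7 therefore satisfies
$$A(n)\geqslant\frac\varepsilon2\sum_{i\leqslant l}b_i\geqslant\frac{c\varepsilon}6a(n).$$
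Its values $V_T(\rho)$ are bounded, so (i) fails. □

### 2.3. Fractional memory

We normalize spectral densities by $\rho_k=(2\pi)^{-1}\int_{-\pi}^{\pi}e^{\mathrm ik\theta}f(\theta)\,\mathrm d\theta$.

**Theorem 2.8.** *Let $\rho$ have spectral density $f(\theta)=|1-e^{\mathrm i\theta}|^{-2\nu}g(\theta)$. Assume that $|\nu|<1/2$ and that $g$ is continuous and strictly positive, with absolutely summable Fourier coefficients. Then*
$$V_T(\rho)\asymp T^{2|\nu|}.$$

For the upper bound we need a general way to construct nearly efficient markets. Define the *load* of a countable family $\mathcal Y$ of vectors in $\mathbb R^T$ as $\max_t\sum_{y\in\mathcal Y}|y_t|\,\|y\|_1$.

**Lemma 2.9.** *Let $\delta,K>0$. If $\Sigma=\delta I+\sum_{y\in\mathcal Y}yy^\top$ and $\mathcal Y$ has load at most $K$, then $V(\Sigma)\leqslant1+eK/\delta$.*

*Proof.* For $y\ne0$ put $z=y/\|y\|_1$, and define a martingale difference sequence $\xi^y$ as follows. As long as it has agreed with $z$, its next value is $z_t$ with probability $1/(1+|z_t|)$, and $-\operatorname{sgn}(z_t)$ otherwise. After the first disagreement it is zero. Then
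$$\mathbb P(\xi^y=z)=\prod_t(1+|z_t|)^{-1}\geqslant e^{-1},\qquad\mathbb E[(\xi_t^y)^2]\leqslant|z_t|.$$

Let $N$ be the measure that places mass $\|y\|_1^2$ at $y/\|y\|_1$ for each $y$. Its total mass is at most $TK$, and its second-moment matrix is $\Sigma-\delta I$. The martingale measure
$$Q_0=e\sum_y\|y\|_1^2\operatorname{Law}(\xi^y)$$
dominates $N$. Its second-moment matrix is diagonal, with entries at most $eK$. By adding the law of a vector of independent symmetric variables, we may make this matrix equal to $eKI$.

Put $Q=\delta Q_0/(eK)$ and $P=Q+N$. Then $P$ has second-moment matrix $\Sigma$, and $Q\leqslant P\leqslant(1+eK/\delta)Q$. Lemma 2.2(ii) applies. □

*Proof of Theorem 2.8.* The strategies $w_t=\pm2\sum_{s<t}x_s$ have gains $\pm[(\mathbf 1^\top x)^2-\|x\|^2]$; this is the identity mentioned in the introduction. Here $\mathbb E\|\mathbf X\|^2=T$, and
$$\mathbb E[(\mathbf 1^\top\mathbf X)^2]=\frac1{2\pi}\int_{-\pi}^{\pi}\frac{\sin^2(T\theta/2)}{\sin^2(\theta/2)}f(\theta)\,\mathrm d\theta\asymp T^{1+2\nu}.$$
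Lemma 2.2(i) gives the lower bound.

For the upper bound, let $\gamma_k$ be the Fourier coefficients of $f_0=|1-e^{\mathrm i\theta}|^{-2\nu}$. Let $\psi_k$ be the Taylor coefficients of $(1-z)^{-\nu}$, extended by zero to $k<0$. We use the following facts from [13]. The sequence $\psi$ is nonnegative if $\nu>0$ and summable if $\nu\leqslant0$. Also,
$$\gamma_k=\sum_u\psi_u\psi_{u+k}=\gamma_0\prod_{i=1}^k\frac{i-1+\nu}{i-\nu},\qquad k\geqslant0,$$
and $|\gamma_k|\asymp k^{2\nu-1}$ for $k\geqslant1$ if $\nu\neq0$.

Fix $0<g_0<\min g$. The correlation matrix equals $g_0\Sigma_0+\Sigma_1$, where $\Sigma_0$ and $\Sigma_1$ are the Toeplitz matrices of $f_0$ and $f_0(g-g_0)$.

By the Wiener–Lévy theorem [26], the Fourier coefficients $\chi$ of $\sqrt{g-g_0}$ are summable. They are real because $g$ is even. Thus $\Sigma_1=\sum_{u\in\mathbb Z}y^u(y^u)^\top$, where $y^u_t=(\psi*\chi)_{t-u}$. If $\nu\leqslant0$, this family has load at most $\|\psi\|_1^2\|\chi\|_1^2$. If $\nu>0$, its load is at most
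$$\|\chi\|_1^2\,\sup_{l\in\mathbb Z}\sum_{k=l+1}^{l+T}\gamma_k\leqslant CT^{2\nu}.$$

It remains to decompose $\Sigma_0$. If $\nu=0$, then $\Sigma_0=I$. There are two other cases.

(a) Let $\nu>0$. Then $\gamma_k/\gamma_0$ is the $k$th moment of the Beta$(\nu,1-2\nu)$ distribution. Consequently $\Delta_n:=\gamma_{n-1}-2\gamma_n+\gamma_{n+1}>0$ for $n\geqslant1$, and we have Pólya's decomposition $\gamma_k=\sum_{n\geqslant1}\Delta_n(n-|k|)_+$. Hence
$$\Sigma_0=\Delta_1I+\sum_J\Delta_{|J|}1_J1_J^\top,$$
where $J$ runs over the integer intervals of length at least 2, and the indicators are restricted to $\{1,\dots,T\}$. These vectors are nonnegative, so their load is at most the largest row sum of $\Sigma_0$. This is at most $CT^{2\nu}$.

(b) Let $\nu<0$. Then $\gamma_k<0$ for $k\neq0$, and $\sum_{k\in\mathbb Z}\gamma_k=f_0(0)=0$. With $e_t$ denoting the coordinate vectors,
$$\Sigma_0=\sum_{s<t}|\gamma_{t-s}|(e_s-e_t)(e_s-e_t)^\top+\sum_t\delta_te_te_t^\top,$$
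where $\delta_t=\sum_{s\notin\{1,\dots,T\}}|\gamma_{t-s}|\geqslant cT^{2\nu}$. After $cT^{2\nu}I$ is removed, the remaining vectors have load at most $3\gamma_0$.

In every case Lemma 2.9 applies with $K/\delta\leqslant CT^{2|\nu|}$. □

### 2.4. Nonzero mean

The next theorem explains why zero mean is the critical case. With a fixed nonzero mean and a spectral density bounded away from zero, the order is $T$, however long the memory is.

**Theorem 2.10.** *Let $R$ be a $T\times T$ correlation matrix with smallest eigenvalue $\delta>0$, and let $\mu\ne0$. Then*
$$\frac{\mu^2T}{1+\mu^2}\leqslant V(\mu\mathbf 1,R)\leqslant1+\frac{e(1+2\mu^2)T}{\delta}.$$

*Proof.* The lower bound is Lemma 2.2(i) with $U=(\mathbf 1^\top x)^2$ and $L=\|x\|^2$.

For the upper bound, put $\kappa=\delta/((1+2\mu^2)T)$ and $p_t=(T/(T+1))^{t-1}$. Define a symmetric matrix $M$ by
$$M+\kappa T\operatorname{diag}(p_tM_{tt})=(1+\kappa)(R+\mu^2\mathbf 1\mathbf 1^\top).$$
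Then $0<M_{tt}\leqslant(1+\kappa)(1+\mu^2)$, and so
$$M-(1+\kappa)^2\mu^2\mathbf 1\mathbf 1^\top\succeq(1+\kappa)\big[\delta-\kappa T\mu^2-\kappa T(1+\mu^2)\big]I=0.$$
Hence there is a distribution $N$ with mean $(1+\kappa)\mu\mathbf 1$ and second-moment matrix $M$.

Draw $y$ from $N$. At each date, independently, let $\xi_t=y_t$ with probability $T/(T+1)$. Otherwise let $\xi_t=-Ty_t$ and set all later values to zero. The law $Q_0$ of $\xi$ is a martingale measure with second-moment matrix $T\operatorname{diag}(p_tM_{tt})$, and $Q_0\geqslant N/e$. Thus $P=(N+\kappa Q_0)/(1+\kappa)$ belongs to $\mathcal S(\mu\mathbf 1,R)$. With $Q=\kappa Q_0/(1+\kappa)$ we have $Q\leqslant P\leqslant(1+e/\kappa)Q$, and Lemma 2.2(ii) applies. □

## 3. Application in portfolio selection

We now consider $d$ assets with excess returns $\mathbf X_t\in\mathbb R^d$ of mean zero. A strategy chooses a portfolio $\mathbf w_t\in\mathbb R^d$ as a Borel function of $\mathbf X_1,\dots,\mathbf X_{t-1}$ with at most linear growth. Its gain is $\sum_t\mathbf w_t^\top\mathbf X_t$. The uncertainty set consists of all distributions on $\mathbb R^{dT}$ with mean zero and the given covariance.

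### 3.1. General strategies

Suppose that the returns are weakly stationary with unit variances. Put $\Gamma_k=\mathbb E[\mathbf X_{t+k}\mathbf X_t^\top]$, and assume that $\Gamma_0$ is positive definite. Let $V_T(\Gamma)$ be the guaranteed Omega ratio, and define
$$A(n)=\sum_{k=1}^n\sum_{a,b=1}^d|\Gamma_k^{ab}|.$$

**Theorem 3.1.** *Under these assumptions, the following statements hold.*

*(i) With $c_*$ as in Theorem 2.3,*
$$\lim_{T\to\infty}V_T(\Gamma)\geqslant\frac{c_*}{5d^2}\Big(\sum_{i\geqslant1}\frac{A(2^i)^2}{i^2}\Big)^{1/2}.$$

*(ii) If $A$ is bounded, then $V_T(\Gamma)$ is bounded if and only if $f(\theta)=\sum_{k\in\mathbb Z}\Gamma_ke^{-\mathrm ik\theta}$ is nonsingular for every $\theta$.*

*Proof.* (i) Fix an asset $\pi(t)$ for each date, and let $R^\pi$ be the correlation matrix of the selected returns. By trading only these assets, the investor obtains $V_T(\Gamma)\geqslant V(R^\pi)\geqslant c_*\Lambda(R^\pi)$.

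Now average over independent uniform choices of the $\pi(t)$. For $s<t$, the average of $|R_{ts}^\pi|$ is $d^{-2}\sum_{a,b}|\Gamma_{t-s}^{ab}|$. Jensen's inequality and (9) give the claim.

(ii) Suppose that $f(\theta_0)v=0$ for some $v\in\mathbb C^d\setminus\{0\}$. Put
$$U=\sum_t|v^*\mathbf X_t|^2,\qquad L=\Big|\sum_te^{-\mathrm it\theta_0}v^*\mathbf X_t\Big|^2.$$
The difference $U-L$ contains only products of returns at different dates, so it is the gain of a linear strategy. We have $\mathbb E[U]=Tv^*\Gamma_0v$, while $\mathbb E[L]/T\to v^*f(\theta_0)v=0$. Lemma 2.2(i) gives $V_T(\Gamma)\to\infty$.

Conversely, suppose that $f$ is nonsingular everywhere, and choose $\delta>0$ with $f\succeq2\delta I$. Consider the Banach algebra of matrix functions with summable Fourier coefficients. By Wiener's lemma, applied to determinants, the spectrum of $f$ in this algebra is the union of the spectra of the matrices $f(\theta)$. The holomorphic functional calculus therefore shows that $(f-\delta I)^{1/2}=\sum_k\Psi_ke^{-\mathrm ik\theta}$ with summable $\Psi_k$. These matrices are real because $f(-\theta)=\overline{f(\theta)}$. Thus
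$$\Gamma_{t-s}=\delta1_{\{s=t\}}I+\sum_{u\in\mathbb Z}\Psi_{t-u}\Psi_{s-u}^\top.$$
The vectors $(\Psi_{t-u}^{ab})_{t,a}\in\mathbb R^{dT}$, indexed by $(u,b)$, have load at most $K=(\sum_{k,a,b}|\Psi_k^{ab}|)^2$.

List the $dT$ returns by date and then by asset. Every portfolio strategy is a one-asset strategy for this list. Lemma 2.9 gives $V_T(\Gamma)\leqslant1+eK/\delta$ for all $T$. □

### 3.2. Affine strategies

Multi-period robust problems are often restricted to portfolios that are affine in past returns. Let $V^{\mathrm{aff}}$ denote the guaranteed Omega ratio under this restriction. We compute it exactly and show that the restriction can lose a power of the horizon.

**Theorem 3.2.**

*(i) For mean zero and any positive definite $dT\times dT$ covariance matrix $\Sigma$,*
$$V^{\mathrm{aff}}(\Sigma)=\inf\{\lambda\geqslant1:D\preceq\Sigma\preceq\lambda D\text{ for some }D\in\mathcal D\},$$
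*where $\mathcal D$ is the space of symmetric block-diagonal matrices with one $d\times d$ block for each date.*

*(ii) Let $d=1$ and $0<\varepsilon<1$. There is an autocorrelation function $\rho$ such that, for all $T\geqslant2$,*
$$V_T^{\mathrm{aff}}(\rho)\leqslant\frac{1+\varepsilon}{1-\varepsilon}\qquad\text{and}\qquad V_T(\rho)\geqslant\frac{c\,\varepsilon\sqrt T}{(\log T)^{5/2}}.$$

*Proof.* (i) Suppose that $D\preceq\Sigma\preceq\lambda D$ with $\lambda>1$. Let $N_1$ and $N_2$ be centered normal distributions with covariances
$$\frac{\lambda+1}{\lambda-1}(\Sigma-D)\qquad\text{and}\qquad\frac{\lambda+1}{\lambda-1}(\lambda D-\Sigma).$$
Then $P=(\lambda N_1+N_2)/(\lambda+1)$ lies in $\mathcal S(\mathbf 0,\Sigma)$. The measure $Q=(N_1+N_2)/(\lambda+1)$ is centered and has second-moment matrix $D$, so it integrates the gain of every affine strategy to zero. Since $Q\leqslant P\leqslant\lambda Q$, (3) gives $V^{\mathrm{aff}}(\Sigma)\leqslant\lambda$.

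Conversely, let $\lambda\geqslant1$ be smaller than the infimum. The compact convex set $\mathcal K=\{M:\Sigma/\lambda\preceq M\preceq\Sigma\}$ does not meet $\mathcal D$. By separation, there is a symmetric matrix $B$ with zero diagonal blocks such that $\operatorname{tr}(BM)>0$ on $\mathcal K$. The form $G(x)=x^\top Bx$ is the gain of a linear strategy. For each $F\in\mathcal S(\mathbf 0,\Sigma)$,
$$\mathbb E^F\big[\mathbf X\mathbf X^\top\big(\lambda^{-1}1_{\{G>0\}}+1_{\{G\leqslant0\}}\big)\big]\in\mathcal K.$$
Therefore $\lambda^{-1}\mathbb E^F[G_+]>\mathbb E^F[G_-]$, and $V^{\mathrm{aff}}(\Sigma)\geqslant\lambda$.

(ii) The Rudin–Shapiro polynomials [21] provide signs $\eta_k$ such that $|\sum_{2^i\leqslant k<2^{i+1}}\eta_ke^{\mathrm ik\theta}|\leqslant2^{(i+1)/2}$ for all $i\geqslant0$ and all $\theta$. Put $\rho_0=1$ and
$$\rho_{\pm k}=\frac{\varepsilon\,\eta_k}{5\cdot2^{i/2}(i+1)^2},\qquad2^i\leqslant k<2^{i+1}.$$
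The Fourier series, summed by dyadic blocks, converges uniformly to a function $f$ with $|f-1|\leqslant\varepsilon$. Thus $\rho$ is an autocorrelation function, and (i) with $D=(1-\varepsilon)I$ gives the first bound. On the other hand,
$$\frac1T\sum_{s<t}|\rho_{t-s}|\geqslant\frac12A(\lfloor T/2\rfloor)\geqslant\frac{c\,\varepsilon\sqrt T}{(\log T)^2}.$$
The second bound follows from (4). □

## 4. Examples

We return to one asset with unit variance.

### 4.1. ARMA and fractional models

Theorem 2.8 covers every ARFIMA$(p,\nu,q)$ correlation structure with $|\nu|<1/2$ whose autoregressive and moving-average polynomials have no zeros on the unit circle. The case $\nu=0$ includes the stationary version of the ARMA model simulated in [14]. The theorem also covers fractional Gaussian noise, with $\nu=H-1/2$. In that case $g$ is a multiple of
$$|1-e^{\mathrm i\theta}|^{2H+1}\sum_{j\in\mathbb Z}|\theta+2\pi j|^{-2H-1},$$
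which extends to a positive, continuously differentiable periodic function.

**Table 1.** *Order of the guaranteed Omega ratio as $T\to\infty$.*

| Memory | $\mu=0$, deterministic positions | $\mu=0$, all strategies | $\mu\ne0$, deterministic positions | $\mu\ne0$, all strategies |
|---|---|---|---|---|
| $\nu=0$ | $1$ | $1$ | $T$ | $T$ |
| $0<\nu<1/2$ | $1$ | $T^{2\nu}$ | $T^{1-2\nu}$ | $T$ |
| $-1/2<\nu<0$ | $1$ | $T^{-2\nu}$ | $T^{1-2\nu}$ | $T^{1-2\nu}$ |

The entries for deterministic positions follow from (1) with $S^2=\mu^2\mathbf 1^\top R^{-1}\mathbf 1$, together with Adenstedt's estimate $\mathbf 1^\top R^{-1}\mathbf 1\asymp T^{1-2\nu}$ [1]. For $\nu\geqslant0$, the last column follows from Theorem 2.10. For $\nu<0$, that theorem gives the upper bound, because the proof of Theorem 2.8 shows that $R\succeq cT^{2\nu}I$. Deterministic positions attain the same order.

### 4.2. The boundary of long memory

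Suppose that the mean is zero and that $|\rho_k|\asymp k^{-1}(\log k)^{-\beta}$ for $k\geqslant2$. There are three regimes.

(i) If $\beta\leqslant1/2$, then $A(2^i)\asymp i^{1-\beta}$ and (2) holds. Hence $V_T(\rho)\to\infty$, whatever the signs of the autocorrelations.

(ii) If $1/2<\beta\leqslant1$, both outcomes occur. With positive autocorrelations the variance ratio diverges, and the trend-following strategy gives $V_T(\rho)\to\infty$. With the sequence of Lemma 2.7 and $b_i$ proportional to $i^{-\beta}$, the value stays below any prescribed number greater than one when $\varepsilon$ is small.

(iii) If $\beta>1$, Theorem 3.1(ii) shows that $V_T(\rho)$ is bounded exactly when the spectral density has no zero.
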